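\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Pem}{P_{{\rm e},m}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Ex}{E_{\rm x}}
\newcommand{\Eex}{E_{\rm ex}}
\newcommand{\Elb}{E_{\rm lb}}

\title{An Elementary Proof of the Almost-Sure Exponent Bound for Random Codes over Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of two results of Cocco and Rodr\'iguez Fonollosa on i.i.d.\ random codes over memoryless classical-quantum (CQ) channels with a finite input alphabet and arbitrary finite-dimensional output states.

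The first and main result states that, under Holevo's tilted pretty good measurement with a suitable fixed tilt, the lower limit of the error exponent is almost surely at least $\max\{\Er(R,Q),\Eex(2R,Q)+R\}$. Here $\Er$ and $\Eex$ are the random coding and expurgated exponents. (The original statement is printed with a limit and a strict inequality; an example shows that neither can be kept.) The original proof imports the mixed-state random coding bound and Holevo's pairwise bound. We obtain both, the former up to a prefactor that leaves the exponent unchanged, from one estimate. Its proof consists of the Cauchy--Schwarz inequality, the scalar Jensen inequality and a comparison of resolvents.

The second result, that removing an arbitrarily small fraction of the codewords suffices with high probability to reach the expurgated exponent, follows from the same estimate.
\end{abstract}

\section{Introduction}

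\subsection{Preliminaries}\label{sec:prelim}
Let $\mathcal X$ be a finite alphabet. A CQ channel assigns to each $x\in\mathcal X$ a density operator $\sigma^x$, pure or mixed, on a finite-dimensional Hilbert space. The word $\x=(x_1,\ldots,x_n)$ produces the state $\sigma^{\x}=\sigma^{x_1}\otimes\cdots\otimes\sigma^{x_n}$. A code is a list of $M_n\ge2$ words $\x_1,\ldots,\x_{M_n}$, not necessarily distinct. Its rate is $R_n=\frac1n\log M_n$, with logarithms in base $2$.

The receiver applies a positive operator-valued measure (POVM) $\{\Pi_0,\ldots,\Pi_{M_n}\}$, in which outcome $0$ counts as an error. The error probabilities of message $m$ and of the code are
\begin{equation}
\Pem=1-\Tr[\sigma^{\x_m}\Pi_m],\qquad \Pe=\frac1{M_n}\sum_{m=1}^{M_n}\Pem .
\end{equation}
As in \cite{CF}, we use Holevo's pretty good measurement with tilt $t\in(0,1)$ \cite{Holevo}:
\begin{equation}\label{eq:povm}
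\Pi_m=S^{-1/2}(\sigma^{\x_m})^tS^{-1/2},\qquad S=\sum_{m=1}^{M_n}(\sigma^{\x_m})^t .
\end{equation}
The inverse is taken on the support of $S$, and $\Pi_0$ is the projector onto its kernel.

In the i.i.d.\ ensemble, all letters of the random code $\Cn=(\X_1,\ldots,\X_{M_n})$ are drawn independently from a distribution $Q$ on $\mathcal X$. The exponent of the code is the random variable
\begin{equation}
E_n=-\frac1n\log\Pe(\Cn)\in[0,\infty].
\end{equation}
The random coding exponent and the expurgated exponent are
\begin{equation}
\Er(R,Q)=\max_{0\le s\le1}\{E_0(s,Q)-sR\},\qquad
\Eex(R,Q)=\sup_{r\ge1}\{\Ex(r,Q)-rR\},
\end{equation}
where
\begin{align}
E_0(s,Q)&=-\log\Tr\Bigl[\Bigl(\sum_xQ(x)(\sigma^x)^{\frac1{1+s}}\Bigr)^{1+s}\Bigr],\\
\Ex(r,Q)&=-r\log\sum_{x,x'}Q(x)Q(x')\Bigl(\Tr\bigl[\sqrt{\sigma^x}\sqrt{\sigma^{x'}}\bigr]\Bigr)^{1/r}.
\end{align}
Both $E_0$ and $\Ex$ are finite and continuous in their first argument, whereas $\Eex$ may equal $+\infty$.

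Burnashev and Holevo \cite{BH} proved for pure states that $\EE[\Pe(\Cn)]$ decays with exponent at least $\Er(R,Q)$, in analogy with Gallager's classical bound \cite{Gallager}, and conjectured the same for mixed states. Holevo \cite{Holevo} established the expurgated bound for mixed states, but the random coding bound turned out to be much harder. It was announced in an early preprint \cite{early}, which we do not use; later work treats the problem as open. Renes \cite{Renes}, through a duality with privacy amplification, and Li and Yang \cite{LY}, through the method of types, showed that $\max_Q\Er(R,Q)$ is achievable. Cheng and Liu \cite{CL} proved the conjecture for every $Q$. They established an operator layer cake theorem, used it to write an integral version of the pretty good measurement as a mixture of Holevo--Helstrom tests, and deduced a tilting inequality. They later found the optimal constant in this inequality, also for the measurement \eqref{eq:povm} \cite{CLsharp}.

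Cocco and Rodr\'iguez Fonollosa \cite{CF} passed from the ensemble average to the exponent $E_n$ of an individual random code. Their main theorem bounds it from below almost surely. Their proof takes the random coding bound and Holevo's pairwise bound as given. It then optimizes a parameter depending on $n$, which calls for a Taylor expansion at rate zero and a separate analysis when the optimizer diverges.

\subsection{Contribution}

\subsubsection{First Contribution}
We prove the main theorem of \cite{CF}, for all channels, input distributions and rates of Section~\ref{sec:prelim}, without quoting any coding theorem or hypothesis testing bound. Beyond basic linear algebra, we need two textbook facts about matrices \cite[Ch.~V]{Bhatia}: inversion reverses the order of positive definite matrices, and $X\mapsto X^s$ is operator concave on positive semidefinite matrices for $0<s\le1$. All parameters stay fixed as $n$ grows, so rate zero and infinite exponents need no special treatment.

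\subsubsection{Second Contribution}
We derive the expurgation theorem of \cite{CF} from the same estimate, with an explicit bound on the probability of failure.

\medskip
Both proofs rest on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:main}
Let $0<s\le1$ and $t=\frac1{1+s}$. For every code and every message $m$, the measurement \eqref{eq:povm} satisfies
\begin{equation}\label{eq:main}
\Pem\le\frac1s\Tr\Bigl[(\sigma^{\x_m})^t\Bigl(\sum_{m'\ne m}(\sigma^{\x_{m'}})^t\Bigr)^s\Bigr].
\end{equation}
\end{lemma}

The simplification lies in the proof of this lemma. With $A=(\sigma^{\x_m})^t$ and $B=S-A$, that proof is the chain
\begin{equation}\label{eq:chain}
1-\Pem\ \ge\ \bigl(\Tr[AS^s]\bigr)^{-1/s}\ \ge\ \bigl(1+\Tr[AB^s]\bigr)^{-1/s}\ \ge\ 1-\frac1s\Tr[AB^s].
\end{equation}
The idea is to bound the probability of success rather than that of error. After one application of Cauchy--Schwarz, only traces of the form $\Tr[f(A)g(S)]$ remain, and these obey scalar inequalities whether or not $A$ and $S$ commute. The operator $B$ enters only in the second step.

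The statement of Lemma~\ref{lem:main} is not new. For $s=1$ it is Holevo's pairwise bound \cite{Holevo}. For general $s$ it follows from the sharp tilting inequality of \cite{CLsharp}, which has $s^s(1-s)^{1-s}$ in place of $1/s$.\footnote{Our comparison with \cite{CLsharp} rests on its statement, reproduced in \cite[Lemma~A.1]{Cheng}, and not on an examination of its proof.} Unlike the constants in \cite{CL,CLsharp}, ours is unbounded as $s\to0$. This is the price of the elementary argument, and it has no effect on the theorems below.

The individual tools also have precedents. The Cauchy--Schwarz step is standard for square-root measurements (cf.\ \cite{Holevo}). Jensen's inequality is applied to the success probability in \cite{YAG,BG}, and the passage to scalars uses the distributions of Nussbaum and Szko{\l}a \cite{NS}. The middle step of \eqref{eq:chain} is a special case of a trace inequality of Dinh, Ho, Le and Vo \cite{DHLV}, which builds on a resolvent argument of Ricard (see also \cite{Ricard}); we include its short proof. The use of Markov's inequality for fractional moments, and the counting of bad codewords, come from \cite{CF} and its classical predecessors \cite{CGF1,CGF2}. What we add is the observation that these tools combine into \eqref{eq:chain}, which suffices for both theorems.

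\subsection{Code Ensembles and POVM}
Almost-sure statements refer to any probability space carrying all the codes $\Cn$. The dependence between different blocklengths is arbitrary. In Theorem~\ref{theo:1} the tilt depends neither on $n$ nor on the code drawn. The theorem therefore remains true if the tilt, or the entire POVM, is optimized for each code.

\section{First Result}\label{sec:first}
Define
\begin{equation}\label{eq:lb}
\Elb(R,Q)=\max\bigl\{\Er(R,Q),\ \Eex(2R,Q)+R\bigr\}.
\end{equation}
The threshold in \cite{CF} is defined as the second term up to a rate $R^*$ and as the first term above it. It never exceeds \eqref{eq:lb}, so the value of $R^*$ is not needed here.

\begin{theorem}[cf.\ {\cite[Theorem~1]{CF}}]\label{theo:1}
Consider a CQ channel with finite input alphabet and finite-dimensional output, and the i.i.d.\ ensemble with distribution $Q$ and rates $R_n\to R\in[0,\infty)$. There is a tilt $t\in[\frac12,1)$, depending only on the channel, $Q$ and $R$, for which the measurement \eqref{eq:povm} gives
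\begin{equation}\label{eq:theo1}
\PP\Bigl[\liminf_{n\to\infty}E_n\ge\Elb(R,Q)\Bigr]=1.
\end{equation}
The case $\Elb(R,Q)=\infty$ is included.
\end{theorem}

\begin{proof}
If $Z_n\ge0$ are random variables with $\EE[Z_n]\le z_n$ and $z_n>0$, Markov's inequality gives $\PP[Z_n>n^2z_n]\le n^{-2}$. By the first Borel--Cantelli lemma,
\begin{equation}\label{eq:bc}
\text{almost surely,}\quad Z_n\le n^2z_n\quad\text{for all sufficiently large }n.
\end{equation}
We apply this to each of the two terms in \eqref{eq:lb}.

\emph{The random coding term.}
Fix $s\in(0,1]$ and $t=\frac1{1+s}$. Put $A_m=(\sigma^{\X_m})^t$ and $\bar A=\EE[A_m]=\bigl(\sum_xQ(x)(\sigma^x)^t\bigr)^{\otimes n}$. For every $m$,
\begin{equation}\label{eq:rc}
\EE[\Pem(\Cn)]
\le\frac1s\Tr\Bigl[\bar A\;\EE\Bigl[\Bigl(\sum_{m'\ne m}A_{m'}\Bigr)^s\Bigr]\Bigr]
\le\frac{(M_n-1)^s}{s}\Tr[\bar A^{1+s}]
\le\frac{M_n^s}{s}\,2^{-nE_0(s,Q)}.
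\end{equation}
The first inequality uses Lemma~\ref{lem:main} and the independence of the codewords. The second uses operator concavity, and the third uses the multiplicativity of the trace over tensor products. Averaging over $m$ and applying \eqref{eq:bc} to $Z_n=\Pe(\Cn)$, we obtain
\begin{equation}\label{eq:branch1}
\liminf_{n\to\infty}E_n\ge E_0(s,Q)-sR\qquad\text{almost surely.}
\end{equation}

\emph{The expurgated term.}
Take $t=\frac12$ and fix $r\ge1$. Lemma~\ref{lem:main} with $s=1$ and the subadditivity of $y\mapsto y^{1/r}$ on $[0,\infty)$ give
\begin{equation}\label{eq:moment}
\EE\bigl[\Pem(\Cn)^{1/r}\bigr]
\le\sum_{m'\ne m}\EE\Bigl[\Bigl(\Tr\bigl[\sqrt{\sigma^{\X_m}}\sqrt{\sigma^{\X_{m'}}}\bigr]\Bigr)^{1/r}\Bigr]
=(M_n-1)\,2^{-n\Ex(r,Q)/r}.
\end{equation}
The equality holds because each trace is a product of $n$ i.i.d.\ nonnegative factors. Using subadditivity again,
\begin{equation}
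\EE\bigl[\Pe(\Cn)^{1/r}\bigr]\le M_n^{-1/r}\sum_m\EE\bigl[\Pem(\Cn)^{1/r}\bigr]\le M_n^{2-1/r}\,2^{-n\Ex(r,Q)/r}.
\end{equation}
By \eqref{eq:bc} with $Z_n=\Pe(\Cn)^{1/r}$, almost surely $\Pe(\Cn)\le n^{2r}M_n^{2r-1}2^{-n\Ex(r,Q)}$ for all large $n$. Hence $\liminf_nE_n\ge\Ex(r,Q)-2rR+R$ almost surely. Let $r$ run through a sequence along which $\Ex(r,Q)-2rR$ tends to its supremum, finite or not. A countable intersection of almost sure events is almost sure, so
\begin{equation}\label{eq:branch2}
\liminf_{n\to\infty}E_n\ge\Eex(2R,Q)+R\qquad\text{almost surely.}
\end{equation}

It remains to choose the tilt. If the second term attains the maximum in \eqref{eq:lb}, or if that maximum is $0$, take $t=\frac12$ and use \eqref{eq:branch2} or $E_n\ge0$, respectively. Otherwise $\Elb(R,Q)=\Er(R,Q)>0$. Since $E_0(0,Q)=0$, this value is attained at some $s\in(0,1]$, and \eqref{eq:branch1} applies with $t=\frac1{1+s}$.
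\end{proof}

\subsection{Note on the Statement}
In \cite{CF} the event in \eqref{eq:theo1} is printed with $\lim$ and a strict inequality. It has to be read as above, because the limit may fail to exist and the lower limit may equal the threshold.

To see this, take $\sigma^x=|x\rangle\langle x|$ for $x\in\{0,1\}$, with $Q$ uniform and $M_n=\lceil2^{n/2}\rceil$, and draw the codes independently for different $n$. Then $R=\frac12$, $E_0(s,Q)=s$ and $\Ex(r,Q)=r$, so both terms in \eqref{eq:lb} equal $\frac12$. If the codewords are distinct, \eqref{eq:povm} gives $\Pe=0$. If two of them coincide, every POVM gives $\Pe\ge1/M_n$. The first event has probability $\prod_{k=0}^{M_n-1}(1-k2^{-n})\to e^{-1/2}$. By the second Borel--Cantelli lemma, both events almost surely occur infinitely often. Together with Theorem~\ref{theo:1}, this shows that almost surely
\begin{equation}
\liminf_{n\to\infty}E_n=\tfrac12=\Elb(R,Q),\qquad\limsup_{n\to\infty}E_n=\infty .
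\end{equation}

\section{Second Result}
Fix $\epsilon>0$ and let $\Cn'$ be an i.i.d.\ code with $M_n'=\lceil(1+\epsilon)M_n\rceil$ codewords, decoded by \eqref{eq:povm} with $t=\frac12$. We keep the notation $R_n=\frac1n\log M_n$. For a sequence $\gamma_n\ge1$, put
\begin{equation}
\theta_n(r)=\Ex(r,Q)-rR_n-\frac{r\log\gamma_n}{n}.
\end{equation}
Given numbers $r_n\ge1$, call message $m$ \emph{good} if $-\frac1n\log\Pem(\Cn')>\theta_n(r_n)$, and let $\Phi_n$ be the number of good messages. When $r_n$ attains the supremum defining $\Eex(R_n,Q)$, this is the count studied in \cite{CF}.

\begin{theorem}[cf.\ {\cite[Theorem~2]{CF}}]\label{theo:2}
For every channel and distribution $Q$ as in Theorem~\ref{theo:1}, and every choice of $r_n\ge1$,
\begin{equation}\label{eq:theo2}
\PP[\Phi_n>M_n]\ge1-\frac{(1+\epsilon)^2}{\epsilon\,\gamma_n},
\end{equation}
which tends to $1$ if $\gamma_n\to\infty$. If $R_n\to R<\infty$ and $\frac1n\log\gamma_n\to0$, the $r_n$ can be chosen so that $\liminf_n\theta_n(r_n)\ge\Eex(R,Q)$, whether or not the supremum defining $\Eex(R,Q)$ is attained.
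\end{theorem}

\begin{proof}
Write $r=r_n$. Message $m$ fails to be good exactly when $\Pem(\Cn')^{1/r}\ge\gamma_nM_n2^{-n\Ex(r,Q)/r}$. Apply \eqref{eq:moment} to $\Cn'$ and note that $M_n'-1\le(1+\epsilon)M_n$. By Markov's inequality, this failure has probability at most $(1+\epsilon)/\gamma_n$. Therefore
\begin{equation}
\EE[M_n'-\Phi_n]\le\frac{1+\epsilon}{\gamma_n}\,M_n'.
\end{equation}
If $\Phi_n\le M_n$, then $M_n'-\Phi_n\ge\frac{\epsilon}{1+\epsilon}M_n'$. A second application of Markov's inequality gives \eqref{eq:theo2}.

For the last claim, let $r_n$ maximize $\theta_n$ on $[1,n]$. For every fixed $r\ge1$ we have $\liminf_n\theta_n(r_n)\ge\lim_n\theta_n(r)=\Ex(r,Q)-rR$. Now take the supremum over $r$.
\end{proof}

\subsection{Note on the POVM}
On the event $\Phi_n>M_n$, keep $M_n$ good codewords together with their POVM elements, and add the remaining elements to $\Pi_0$, as in \cite{CF}. The retained messages have the same error probabilities as before. The result is a code of rate $R_n$ in which every codeword has exponent greater than $\theta_n(r_n)$.

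\section{Conclusion}
For CQ channels with finite input alphabet and finite-dimensional output, the two theorems of \cite{CF}, the first read with a lower limit and a non-strict inequality, follow from the chain \eqref{eq:chain} by averaging and Markov's inequality. The case $s=1$ yields the expurgated term and the expurgation theorem, and the optimal $s\in(0,1]$ yields the random coding term. In particular, \eqref{eq:chain} and \eqref{eq:rc} form an elementary proof of the Burnashev--Holevo bound for mixed states with prefactor $1/s$.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:main}}
Write $\sigma=\sigma^{\x_m}$, $A=\sigma^t$ and $B=S-A\succeq0$. Then $A^{1+s}=\sigma$ has unit trace. All these operators vanish on the kernel of $S$, so we restrict them to the support of $S$ and assume $S\succ0$. We prove the three inequalities in \eqref{eq:chain} in turn.

\emph{First inequality.}
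In the Hilbert--Schmidt norm $\|\sigma^{1/2}\|_2=1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
1-\Pem=\bigl\|A^{1/2}S^{-1/2}\sigma^{1/2}\bigr\|_2^2\ge\bigl|\Tr[\sigma A^{1/2}S^{-1/2}]\bigr|^2 .
\end{equation}
Take spectral decompositions $A=\sum_ia_i|e_i\rangle\langle e_i|$ and $S=\sum_j\lambda_j|f_j\rangle\langle f_j|$, omitting the terms with $a_i=0$. The numbers $p_{ij}=a_i^{1+s}|\langle e_i|f_j\rangle|^2$ sum to $\Tr\sigma=1$. By Jensen's inequality for the convex function $y\mapsto y^{-1/(2s)}$ on $(0,\infty)$,
\begin{equation}\label{eq:jensen}
\Tr[\sigma A^{1/2}S^{-1/2}]
=\sum_{i,j}p_{ij}\Bigl(\frac{\lambda_j}{a_i}\Bigr)^{-1/2}
\ge\Bigl(\sum_{i,j}p_{ij}\Bigl(\frac{\lambda_j}{a_i}\Bigr)^{s}\Bigr)^{-\frac1{2s}}
=\bigl(\Tr[AS^s]\bigr)^{-\frac1{2s}} .
\end{equation}
Substituting \eqref{eq:jensen} into \eqref{eq:cs} gives $1-\Pem\ge(\Tr[AS^s])^{-1/s}$.

\emph{Second inequality.}
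We must show that $\Tr[A(S^s-B^s)]\le1$. For $s=1$ the left side is $\Tr[A^2]=1$. For $s<1$ we use the scalar formula
\begin{equation}
y^s=c_s\int_0^\infty\frac{y}{y+u}\,u^{s-1}\,du\qquad(y\ge0),\qquad c_s=\frac{\sin\pi s}{\pi},
\end{equation}
and the resolvent identity
\begin{equation}
S(S+u)^{-1}-B(B+u)^{-1}=u\bigl[(B+u)^{-1}-(S+u)^{-1}\bigr]=u\,(B+u)^{-1}A\,(S+u)^{-1}.
\end{equation}
They give
\begin{align}
\Tr[A(S^s-B^s)]
&=c_s\int_0^\infty\Tr\bigl[A(B+u)^{-1}A\,(S+u)^{-1}\bigr]\,u^{s}\,du\\
&\le c_s\int_0^\infty\Tr\bigl[A^2(A+u)^{-1}\bigr]\,u^{s-1}\,du=\Tr[A^{1+s}]=1.\label{eq:resolvent}
\end{align}
The inequality in \eqref{eq:resolvent} holds because $0\preceq A(B+u)^{-1}A\preceq A^2/u$ and $0\preceq(S+u)^{-1}\preceq(A+u)^{-1}$, and because $\Tr[XY]$ is nondecreasing in each of $X,Y\succeq0$.

\emph{Third inequality.}
The convex function $y\mapsto(1+y)^{-1/s}$ lies above its tangent $1-y/s$ at $y=0$. Taking $y=\Tr[AB^s]\ge0$ completes \eqref{eq:chain}, which implies \eqref{eq:main}.\hfill$\square$

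\end{document}
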